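# What a dip can tell: the limits of choosing a community from the conductance plot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local clustering methods rank the nodes of a network and cut the list where the conductance (cut over volume) of the top-ranked set has a dip. The block model theory for this step argues that a community produces a dip. We determine how much of the converse holds. In degree-corrected block models with $N$ nodes, parameters bounded above and below, and degree scale $\lambda\gg\log N$, a dip much deeper than $\log\lambda/\lambda$ forces an explicit inequality on the composition of the selected set, whatever ranking is used. For two equal homogeneous blocks and $\log N\ll\lambda\ll N$, we prove that this certificate is sharp. When the within-block edge probability is at least the between-block one, the deepest dip over all rankings has order $\log\lambda/\lambda$, $\lambda^{-2/3}$ or $1$, according as their ratio is below, at or above two. In an Erdős–Rényi graph it is $(\kappa+o(1))\log\lambda/\lambda$, for an explicit $\kappa\approx1.90$. Finally, above ratio two and at suitable degrees of order $N^{1/k}$, we find the limiting conductance plot of single-seed personalized PageRank. It has infinitely many dips, and they can be arbitrarily close to as impure as the certificate allows.

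## 1 Introduction

A common way to find the community around a few seed nodes has two steps. The nodes are ranked by adjusted personalized PageRank (aPPR), and the conductance of the first $n$ nodes is plotted against $n$ (Andersen et al., 2006). A dip in this plot is then read as the boundary of the community. Yang and Leskovec (2012) found this rule effective on networks with known groups. Wang, Tong and Wang (2021), henceforth WTW, used it to identify the areas of statistics most relevant to topics in other sciences.

The ranking step has been studied at length under the stochastic block model and its degree-corrected version (DC-SBM; Karrer and Newman, 2011). Kloumann et al. (2017) and Chen et al. (2020) analyzed the population PageRank vector, and Li et al. (2019) bounded the fluctuations of landing probabilities. Avrachenkov et al. (2018) showed that in sparse graphs with too few seeds, PageRank does not concentrate around its population value.

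Less is known about the cutoff step. WTW argued that the target block sits at a well-separated local minimum of the plot, under an assortativity condition containing a factor of two. Avrachenkov et al. (2018) and Ha et al. (2021) observed that minimizing conductance can miss a planted cluster. Noise can also imitate communities. In graphs of bounded average degree, dangling trees have small conductance (Leskovec et al., 2009; Zhang and Rohe, 2018). An Erdős–Rényi graph with mean degree $\lambda$ has modularity of order $\lambda^{-1/2}$ (McDiarmid and Skerman, 2020). To our knowledge, the inference made in practice, from an observed dip back to the blocks, has not been analyzed.

We obtain three results. Each shows a limit on how far a guarantee like that of WTW can be strengthened.

First, we prove a certificate for DC-SBMs with parameters bounded above and below and sufficiently large logarithmic degree. It holds for all rankings at once, so the seeds and tuning parameters may be chosen after seeing the graph. For two equal homogeneous blocks with edge probabilities $p_{\rm in}>p_{\rm out}$, a dip of depth $\gg\log\lambda/\lambda$ certifies purity at least
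$$\sqrt{\frac{p_{\rm in}}{2(p_{\rm in}-p_{\rm out})}}-o(1),$$
and the square root always exceeds $1/\sqrt2$.

Second, in this two-block model with $\log N\ll\lambda\ll N$, we find the order of the deepest dip that any ranking can produce. When $p_{\rm in}=p_{\rm out}$ we also find the leading constant. Uniform concentration of conductance alone gives only $O(\lambda^{-1/2})$ in that case. It follows that the depth scale in the certificate is optimal, and that no ranking method can remove the factor of two.

Third, for $p_{\rm in}>2p_{\rm out}$ and suitable $\lambda\asymp N^{1/k}$, we compute the limiting plot of single-seed aPPR. It shows that the purity bound is optimal for this ranking too. It also shows that Proposition 1 and Theorem 1 of WTW need a further hypothesis.

Section 2 sets up the model and states the results. Section 3 discusses their scope. The proofs are in the Appendix.

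## 2 Model and theoretical results

### 2.1 The DC-SBM and the depth of a dip

The nodes $\mathcal I=[N]$ are divided into blocks $\mathcal I_1,\dots,\mathcal I_K$ with proportions $\tau_i$, and $g(u)$ is the block of $u$. For $u<v$ the entries $A_{uv}=A_{vu}$ are independent Bernoulli variables with means
$$\mathscr A_{uv}=\rho\,\theta_u\theta_vS_{g(u)g(v)},\qquad\text{where }\sum_{u\in\mathcal I_i}\theta_u=|\mathcal I_i|.$$
We set $A_{uu}=0$ and define $\mathscr A_{uu}$ by the displayed formula. Write
$$\lambda=N\rho,\qquad L=\log\lambda,\qquad \ell=L/\lambda .$$
We use the following assumptions.

**(a.1)** All $\theta_u$ and $S_{ij}$ lie in $[1/B,B]$ for a constant $B\ge1$.

**(a.2)** $\rho\to0$ and $\lambda/\log N\to\infty$.

We write w.h.p. for "with probability tending to one". For random quantities, order symbols hold w.h.p. and uniformly over the sets involved.

Let $A(U,V)=\sum_{u\in U,v\in V}A_{uv}$. As in WTW, the conductance of a nonempty set $C$ is
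$$\phi(C)=A(C,\mathcal I\setminus C)/A(C,\mathcal I).$$
A ranking gives nested sets $C_1\subset\dots\subset C_N$ with $|C_n|=n$, and its *conductance plot* is $n\mapsto\phi(C_n)$. Define
$$h(C)=\max_{C'\supseteq C}\phi(C')-\phi(C),\qquad h^*=\max_{C\ne\emptyset}h(C).$$
The *depth* $h(C)$ is the most that any plot through $C$ can rise afterwards. Every plot starts at the maximum possible value $1$, so a rise always comes with a local minimum that is at least as deep on both sides. Thus $h^*$ is the depth of the deepest dip over all rankings.

Our sharpness results concern the *balanced model*. It has two blocks of size $N/2$, $\theta\equiv1$, $S_{11}=S_{22}=1+\mu$ and $S_{12}=1-\mu$, with $\mu\in[0,1)$ fixed. The case $\mu=0$ is the Erdős–Rényi graph. The assortativity condition (c.3) of WTW becomes $1+\mu>2(1-\mu)$, that is, $\mu>1/3$. The *purity* $q(C)$ is the fraction of $C$ lying in its majority block. The *recall* $r(C)$ is the fraction of that block lying in $C$.

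### 2.2 What a deep dip certifies

Put $\tilde S_i=\sum_jS_{ij}\tau_j$ and $M_{ij}=S_{ij}/(\tilde S_i\tilde S_j)$. The *composition* of $C$ is the probability vector $w(C)$ with entries $\mathscr A(C\cap\mathcal I_i,\mathcal I)/\mathscr A(C,\mathcal I)$. Let
$$\gamma(w)=w^\top Mw-2\min_j(Mw)_j .$$

**Theorem 1.** *Assume (a.1). There are constants $c_0,c_1$, depending only on $B$, such that if $\lambda\ge c_0\log N$, then w.h.p., for all nonempty $C$ and all $\eta\in(0,1]$,*
$$\gamma(w(C))\le-\eta\quad\Longrightarrow\quad h(C)\le\frac{c_1}{\eta}\,\frac{\log\lambda}{\lambda}.$$

**Corollary 1.** *In the balanced model with $\mu>0$, assume (a.2) and let $q_*=\sqrt{(1+\mu)/(4\mu)}$. W.h.p., every $C$ with $h(C)>0$ satisfies*
$$q(C)^2\ge q_*^2-\frac{c_1\ell}{4\mu\,h(C)}.$$
*Moreover, uniformly over nonempty $C$,*
$$h(C)=2\mu\,r(C)\,\frac{(q(C)-q_*)_+^2}{q(C)}+o(1).\tag{1}$$

The proofs are in Appendices A.1 and A.2. Two comments explain the scope of the theorem.

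a) The number and sizes of the blocks are unrestricted. Suppose the blocks are equal, with $S_{ii}=s_{\rm in}$ and $S_{ij}=s_{\rm out}<s_{\rm in}$ for $i\ne j$. Then a dip of depth $\gg\ell$ forces
$$\sum_iw_i^2\ge\frac{s_{\rm out}}{s_{\rm in}-s_{\rm out}}+2\min_iw_i-o(1).$$
For example, if $s_{\rm in}=5s_{\rm out}$, one block supplies asymptotically at least a quarter of the volume, however large $K$ is.

b) The boundary $\gamma=0$ is exact. Fix $K$, $S$ and positive proportions $\tau_i$, and let $\gamma(w)>0$. For small $\varepsilon$, take about $\varepsilon N$ nodes with composition $w+o(1)$. Then add $\varepsilon^2N$ nodes from the block minimizing $(Mw)_j$. By (A.2) and Lemma 3, the conductance rises by an amount bounded away from zero.

### 2.3 The deepest dip over all rankings

Let $H(t)=t\log t-t+1$, with $H(0)=1$, and define
$$\kappa=\sup_{\substack{0<b<1<a\\ H(a)>2H(b)}}2\,\frac{H(a)-2H(b)}{H(a)-H(b)}\left(\frac a{H(a)}-\frac b{H(b)}\right).\tag{2}$$
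Numerically $\kappa\approx1.90$, near $(a,b)=(3.33,0.22)$. The proofs use only the evaluation at $(3.5,0.2)$, which gives $\kappa>1.89$.

**Theorem 2.** *In the balanced model, assume (a.2).*

1. *If $\mu=0$, then $h^*=(\kappa+o(1))\log\lambda/\lambda$.*
2. *If $0<\mu<1/3$, then w.h.p. $(\kappa-o(1))\ell\le h^*\le c_1\ell/(1-3\mu)$.*
3. *If $\mu=1/3$, then w.h.p. $c_2\lambda^{-2/3}\le h^*\le c_3\lambda^{-2/3}$, for absolute constants $c_2,c_3>0$.*
4. *If $\mu>1/3$, then $h^*=2\mu(1-q_*)^2+o(1)$.*

The proof is in Appendix A.3. We note three consequences.

a) Under (a.2), the blocks can be recovered exactly for every fixed $\mu>0$ (see Abbe, 2018). Yet for $\mu<1/3$, no ranking produces a dip of larger order than those available in a graph with no communities. The factor of two is therefore a limitation of conductance itself.

b) The extremal dips in part 1 consist of an unusually dense set followed by an unusually sparse extension, both of size $\asymp N\ell$. For every fixed teleportation constant, aPPR attains this depth with a preference vector that depends on the graph. We verify this in the proof.

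c) Under (a.1) and (a.2), Lemma 3 shows that every set of $O(N\ell)$ nodes has depth $O(\ell)$. So a community this small has a dip no deeper in order than those found in pure noise.

### 2.4 The conductance plot of adjusted personalized PageRank

Let $d_u$ be the degree of $u$ and $P_{uv}=A_{uv}/d_u$. Given a preference vector $\pi$ and a teleportation constant $\alpha$, the PageRank vector solves $p^\top=\alpha\pi^\top+(1-\alpha)p^\top P$. The aPPR scores are $p^*_u=p_u/d_u$. By reversibility,
$$p^*=\alpha\sum_{j\ge0}(1-\alpha)^jP^j(\pi/d),\tag{3}$$
where $\pi/d$ is the entrywise ratio. Nodes are ranked by decreasing $p^*$, with ties broken arbitrarily.

Fix an integer $k\ge2$ and a constant $c>0$. For $j\ge0$ let
$$x_j=\mathbb P\{\mathrm{Poisson}(c(1+\mu^k))\ge j\},\qquad y_j=\mathbb P\{\mathrm{Poisson}(c(1-\mu^k))\ge j\}.$$
Let $z(t)$, $t\in[0,1]$, be the staircase from $(0,0)$ to $(1,1)$ with corners
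$$\cdots\to(x_2,y_2)\to(x_1,y_2)\to(x_1,y_1)\to(x_0,y_1)\to(x_0,y_0),$$
parametrized so that its coordinates sum to $2t$. Define
$$\Psi(x,y)=\frac{x+y}2+\mu\frac{(x-y)^2}{2(x+y)},\qquad\Psi(0,0)=0,\qquad\Phi(t)=1-\Psi(z(t)).$$

**Theorem 3.** *In the balanced model with $\mu>1/3$, suppose that $\lambda^k/N\to c$ and $2c\mu^{k+1}<1-\mu$. Run aPPR from one fixed seed in block 1, and fix $\alpha_0<1$. Then, uniformly over $n\in[N]$ and $\alpha\in(0,\alpha_0]$,*
$$\frac2N\big(|C_n\cap\mathcal I_1|,\,|C_n\cap\mathcal I_2|\big)=z(n/N)+o(1),\qquad\phi(C_n)=\Phi(n/N)+o(1).$$
*The local minima of $\Phi$ in $(0,1)$ are exactly at the corners $(x_j,y_{j+1})$ whose purity $q_j=x_j/(x_j+y_{j+1})$ exceeds $q_*$. There are infinitely many, and both one-sided derivatives of $\Phi$ are nonzero at each.*

**Corollary 2.** *Fix $\mu\in(1/3,1)$, $q\in(q_*,1)$ and $\varepsilon\in(0,1/2)$. Each of the following holds for some $(k,c)$ allowed in Theorem 3.*

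1. *$\Phi$ has a local minimum with recall $1$ and purity exactly $q$. The rise after it is $2\mu(q-q_*)^2/q$, the maximum permitted by (1).*
2. *$\Phi$ is strictly decreasing on $[\varepsilon,1]$. All its local minima in $(0,1)$ have recall below $\varepsilon$, and one of them has purity within $\varepsilon$ of $q$.*

The proofs are in Appendix A.4. These examples bear on existing guarantees in two ways.

a) For fixed $\alpha$, they satisfy assumptions (c.1)–(c.3) of WTW. Proposition 1 of WTW, which extends Corollary 1 of Chen et al. (2020), asserts here that $C_{N/2}=\mathcal I_1$ w.h.p. This fails, because the staircase avoids $(1,0)$. Theorem 1 of WTW asserts a minimum at $N/2$ over a window of width $\Omega(N)$, which contradicts part 2 of Corollary 2.

The difficulty is in the ranking step. The entrywise bound in Theorem 2 of Chen et al. is relative to the largest score, and the seed's score exceeds a typical score by a factor of order $N$. Our examples do not contradict the conductance argument of WTW on the event that the ranking is correct.

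b) Consider stopping once the plot exceeds its running minimum by more than a tolerance, and returning the minimizer. Tolerance zero corresponds to the first local minimum, as in Algorithm 1 of WTW. In the setting of Theorem 3, any tolerance tending to zero returns $o(N)$ nodes, since the dips accumulate at $t=0$. A fixed positive tolerance is w.h.p. never exceeded in part 2 of Corollary 2 when $\varepsilon$ is small, since $1-\Phi(t)\le2t$.

## 3 Discussion

Under our assumptions, a dip much deeper than $\log\lambda/\lambda$ is evidence of block structure, even if the ranking was tuned to produce it. For two equal blocks, formula (1) says exactly what a dip of constant depth implies about purity and recall. The mere presence of a sharp local minimum gives no lower bound on recall. The number of dips need not reflect the number of blocks.

The results have several limitations. They require growing degrees and bounded degree heterogeneity, so the constant $\kappa$ should not be used as a test on sparse, heavy-tailed citation data. The extremal sets in part 1 of Theorem 2 are shown to exist, and we do not claim that they can be found efficiently. We have not determined the leading constants for $0<\mu\le1/3$. Theorem 3 covers only the stated degrees of order $N^{1/k}$.

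## References

Abbe, E. (2018). Community detection and stochastic block models. arXiv:1703.10146.

Andersen, R., Chung, F. and Lang, K. (2006). Local graph partitioning using PageRank vectors. *FOCS*.

Arias-Castro, E. and Verzelen, N. (2014). Community detection in dense random networks. *Ann. Statist.* 42.

Avrachenkov, K., Kadavankandy, A. and Litvak, N. (2018). Mean field analysis of personalized PageRank with implications for local graph clustering. arXiv:1806.07640.

Chen, F., Zhang, Y. and Rohe, K. (2020). Targeted sampling from massive block model graphs with personalized PageRank. *J. R. Stat. Soc. B* 82, 99–126.

Feige, U. and Ofek, E. (2005). Spectral techniques applied to sparse random graphs. *Random Structures Algorithms* 27.

Frieze, A. (1990). On the independence number of random graphs. *Discrete Math.* 81.

Ha, W., Fountoulakis, K. and Mahoney, M. W. (2021). Statistical guarantees for local graph clustering. *J. Mach. Learn. Res.* 22.

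Kang, R. J. and McDiarmid, C. (2010). The $t$-improper chromatic number of random graphs. arXiv:0809.4726.

Karrer, B. and Newman, M. E. J. (2011). Stochastic blockmodels and community structure in networks. *Phys. Rev. E* 83.

Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* 33, 1060–1077.

Kloumann, I., Ugander, J. and Kleinberg, J. (2017). Block models and personalized PageRank. arXiv:1607.03483.

Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43.

Leskovec, J., Lang, K., Dasgupta, A. and Mahoney, M. W. (2009). Community structure in large networks. arXiv:0810.1355.

Li, P., Chien, E. and Milenkovic, O. (2019). Optimizing generalized PageRank methods for seed-expansion community detection. arXiv:1905.10881.

McDiarmid, C. and Skerman, F. (2020). Modularity of Erdős–Rényi random graphs. arXiv:1808.02243.

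Wang, L., Tong, X. and Wang, Y. X. R. (2021). Statistics in everyone's backyard: an impact study via citation network analysis. arXiv:2110.08605. Numbering refers to the October 2021 version.

Yang, J. and Leskovec, J. (2012). Defining and evaluating network communities based on ground-truth. arXiv:1205.6233.

Zhang, Y. and Rohe, K. (2018). Understanding regularized spectral clustering via graph conductance. arXiv:1806.01468.

## Appendix A. Proofs

Write
$$\nu(U)=|U|/N,\qquad F(U,V)=\frac{A(U,V)}{N\lambda},\qquad v(U)=F(U,\mathcal I),\qquad\psi=1-\phi.$$
A bar denotes the same quantity computed from $\mathscr A$. The symbol $\lesssim$ hides constants depending only on fixed parameters. In A.1 and A.2 they depend only on $B$.

By Chernoff's bound, w.h.p. all degrees are within a factor two of their means when $\lambda\ge c_0\log N$. Then $v(U)\asymp\bar v(U)\asymp\nu(U)$ for all $U$. In the balanced model under (a.2), all degrees are $(1+o(1))\lambda$.

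For $\emptyset\neq C\subseteq C'$ and $D=C'\setminus C$, expanding $F(C',C')$ gives
$$\Delta:=\phi(C')-\phi(C)=\frac{\psi(C)v(D)-2F(C,D)-F(D,D)}{v(C')}.\tag{A.1}$$

### A.1 Dips at the population level

We have $\bar F(U,V)=\bar v(U)\bar v(V)\,w(U)^\top Mw(V)$. For nonempty $D$, with $w=w(C)$ and $w'=w(D)$, it follows that
$$\bar\Delta=\frac{\bar v(D)}{\bar v(C')}\Big\{\bar v(C)\big(w^\top Mw-2w'^\top Mw\big)-\bar v(D)\,w'^\top Mw'\Big\}.\tag{A.2}$$

**Lemma 1.** *Let $y=\nu(D)$ and $s=\nu(C')$. If $\gamma(w)\le-\eta$ with $\eta\in[0,1]$, then $-\bar\Delta\gtrsim\max\{\eta y,\ y^2/s\}$.*

*Proof.* We have $w'^\top Mw\ge\min_j(Mw)_j$ and $M_{ij}\ge B^{-3}$. So the expression in braces is at most $-\eta\bar v(C)-B^{-3}\bar v(D)$. This is at most both $-B^{-3}\eta\,\bar v(C')$ and $-B^{-3}\bar v(D)$. ∎

In the balanced model $M=S$, and direct calculation gives
$$\gamma(w(C))=4\mu\,q(C)^2-(1+\mu)\in[-1,\,3\mu-1].\tag{A.3}$$
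If $C$ contains fractions $x$ and $y$ of the two blocks, then $\bar\psi(C)=\Psi(x,y)$. The function $\Psi$ is convex and Lipschitz on $[0,1]^2$. For $\mu>0$, $x>0$ and $q=x/(x+y)$,
$$\partial_x\Psi=2\mu\{q_*^2-(1-q)^2\},\qquad\partial_y\Psi=2\mu(q_*^2-q^2),\tag{A.4}$$
$$\Psi=2\mu x\Big\{\frac{(q-q_*)^2}{q}+2q_*-1\Big\}.\tag{A.5}$$

### A.2 Proof of Theorem 1 and Corollary 1

We begin with a discrepancy bound of a standard kind (compare Feige and Ofek, 2005).

**Lemma 2.** *Under the hypotheses of Theorem 1, w.h.p., for all $s\in(0,1]$ and all $U,V$ with $\nu(U),\nu(V)\le s$,*
$$|F(U,V)-\bar F(U,V)|\lesssim\sqrt{\nu(U)\nu(V)\,s\log(e/s)/\lambda}+s\ell .$$

*Proof.* The bound increases with $s$, so take $s=n/N$ with $n=\max(|U|,|V|)$. There are at most $(e/s)^{2n}$ such pairs. It suffices to bound the failure probability of each by $2(s/e)^{3n}$, because $\sum_{n=1}^N(n/eN)^n\to0$. The diagonal of $\mathscr A$ contributes $O(s/\lambda)$ to $\bar F$ and can be ignored.

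Suppose $s\ge\lambda^{-2}$, and put $T=3n\log(e/s)\le9nL$. By Bernstein's inequality, with probability at least $1-2e^{-T}$, the deviation of $A(U,V)$ is $\lesssim\sqrt{\rho|U||V|T}+T$. Dividing by $N\lambda$ gives the claim.

Suppose $s<\lambda^{-2}$. Then $\mathscr A(U,V)\le B^3\lambda sn\le B^3n\sqrt s$. For large $N$, the probability of at least $nL$ edges between $U$ and $V$ is at most
$$(eB^3\sqrt s/L)^{nL}\le s^{nL/2}\le(s/e)^{3n}.$$
Outside this event, both $F(U,V)$ and $\bar F(U,V)$ are $O(s\ell)$. ∎

The next lemma shows that the noise in a difference of conductances is controlled by the number of nodes added. This is what improves the rate $\lambda^{-1/2}$ to $\ell$.

**Lemma 3.** *Under the same hypotheses, w.h.p. the following holds for all $\emptyset\ne C\subseteq C'$. With $s=\nu(C')$, $y=\nu(D)$ and $\omega(t)=\sqrt{t\log(e/s)/\lambda}+\ell$,*
$$|\psi(C)-\bar\psi(C)|\lesssim\omega(s)\lesssim\lambda^{-1/2},\qquad|\Delta-\bar\Delta|\lesssim\omega(y).$$
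*Also, $\omega(t)\lesssim\sqrt{t\ell}+\ell$ for $0\le t\le s$.*

*Proof.* Let $x=\nu(C)$. Apply Lemma 2 with size parameters $1$, $x$ and $s$, and use that $t\log(e/t)$ increases on $(0,1]$. This gives
$$|v-\bar v|(U)\lesssim\omega(\nu(U)),\qquad|F-\bar F|(C,C)\lesssim x\,\omega(s),$$
$$|F-\bar F|(C,D)+|F-\bar F|(D,D)\lesssim s\,\omega(y).$$
Since $v(C)\asymp x$ and $\bar\psi(C)\lesssim x$, the first two bounds give $|\psi(C)-\bar\psi(C)|\lesssim\omega(s)$.

The function $\omega(t)/t$ decreases, so $y\omega(s)\le s\omega(y)$. Hence the numerator in (A.1) differs from its population value by $\lesssim y\omega(s)+s\omega(y)\lesssim s\omega(y)$. The denominator is $\asymp s$. The population numerator is $O(sy)$, and
$$|1/v(C')-1/\bar v(C')|\lesssim\omega(s)/s^2.$$
Together these give $|\Delta-\bar\Delta|\lesssim\omega(y)+y\omega(s)/s\lesssim\omega(y)$.

The last claim follows from $t\log(e/s)\le t\log(e/t)\le2L\max(t,1/\lambda)$. ∎

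**Proof of Theorem 1.** If $\gamma(w(C))\le-\eta$, Lemmas 1 and 3 give
$$\Delta\le c'(\sqrt{y\ell}+\ell)-c''\eta y$$
for every $C'\supseteq C$. The maximum of the right side over $y\ge0$ is $O(\ell/\eta)$. ∎

**Proof of Corollary 1.** The first claim is trivial if $\gamma\ge0$. Otherwise apply Theorem 1 with $\eta=-\gamma$ and use (A.3).

For (1), let $C$ contain fractions $x\ge y$ of the blocks. By Lemma 3, it suffices to minimize $\Psi$ over $[x,1]\times[y,1]$. If $q\le q_*$, both derivatives in (A.4) are nonnegative at $(x,y)$, so by convexity this point is a minimizer. If $q>q_*$, the rectangle contains the point with first coordinate $x$ and purity $q_*$. There $\partial_y\Psi=0$ and $\partial_x\Psi>0$, so that point is a minimizer. By (A.5), the difference of the two values is $2\mu x(q-q_*)^2/q$. ∎

### A.3 Proof of Theorem 2

We first identify $\kappa$ with a variational problem. For $0<x<s$ and $a,b\ge0$, let
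$$R(x,s,a,b)=\frac{s-x}{s}\{xa-(s+x)b\}.$$
Consider the constraints
$$xH(a)\le2,\qquad G:=x^2H(a)+(s^2-x^2)H(b)-2s\le0.\tag{A.6}$$

**Lemma 4.** *The supremum of $R$ subject to (A.6) is finite and equals $\kappa$.*

*Proof.* Both constraints are tight exactly when
$$x=2/H(a),\qquad s+x=2/H(b).\tag{A.7}$$
In that case $x<s$ means $H(a)>2H(b)$, and $R$ is the expression in (2). So it suffices to find a maximizer satisfying (A.7) with $0\le b<1<a$. The value $b=0$ is covered in (2) by continuity.

Put $u=x/s$ and $g_\sigma(u)=u^2(e^{\sigma/u}-1)$ for $\sigma>0$. Expanding the exponential shows that $g_\sigma$ is strictly convex. Since $\min_{t\ge0}\{H(t)-\xi t\}=1-e^\xi$,
$$\min_{a,b\ge0}\{G-\sigma sR\}=-e^{-\sigma}s^2\{g_\sigma(u)-g_\sigma(1)\}-2s.\tag{A.8}$$

*A maximizer exists.* We may restrict attention to feasible points with $R\ge1.89$. For $\sigma=\log3$ we have $g_\sigma(1/2)=g_\sigma(1)$. By convexity and (A.8), $u\ge1/2$ would imply $R\le2/\log3<1.83$. Hence $x<s/2$, and $H(b)\le8/(3s)$.

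The inequality $H(t)\ge(\sqrt t-1)^2$ now gives $b\ge1-O(s^{-1/2})$ and $xa\le(\sqrt x+\sqrt2)^2$. Thus $xa-(s+x)b\le-s+O(\sqrt s+1)$, so $s$ is bounded. Also $R\le xa$, and the first constraint forces $xa\to0$ as $x\to0$. So $x$ is bounded away from zero, and the restricted set is compact.

*The first constraint is tight.* Suppose it is slack at a maximizer, whose value we call $R^*$. Then $G=0$, since otherwise we could increase $a$. Clearly $a>0$. We also have $b>0$. Indeed, moving $b$ from $0$ to $\varepsilon$ lowers $G$ by order $\varepsilon\log(1/\varepsilon)$. This allows $a$ to increase by $\varepsilon\sqrt{\log(1/\varepsilon)}$, for a net gain in $R$.

The gradient of $G$ is nonzero, as scaling $(x,s)$ shows, and $\partial_aR>0$. By Lagrange's condition there is $\sigma>0$ such that $G-\sigma s(R-R^*)$ vanishes together with its gradient at the maximizer. This function is strictly convex in $(a,b)$. Minimizing over these variables by (A.8), we find that
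$$-e^{-\sigma}s^2\{g_\sigma(u)-g_\sigma(1)\}+(\sigma R^*-2)s$$
vanishes together with its derivatives in $s$ and $u$. Hence $g_\sigma(u)=g_\sigma(1)$ and $g_\sigma'(u)=0$ with $u<1$. This contradicts strict convexity.

So $xH(a)=2$, and maximality selects the root $a>1$. The second constraint becomes $(s+x)H(b)\le2$, and maximality gives $b<1$. If this constraint were slack, we could decrease $b$ when $b>0$, or increase $s$ when $b=0$. Either change increases $R$. ∎

The next lemma constructs the extremal sets. For $U=\emptyset$ and $t<1$, its threshold is the first moment bound of Kang and McDiarmid (2010). The proof combines a truncated likelihood ratio, as in Arias-Castro and Verzelen (2014), with Frieze's (1990) idea of strengthening a weak second moment bound by concentration.

We use the following consequence of Theorems 1.1(c) and 1.2(c) of Klein and Rio (2005). Suppose $W$ is the maximum of finitely many sums $\sum_if_i(\xi_i)$, where the $\xi_i$ are independent and each $f_i(\xi_i)$ is centered and lies in $[-1,1]$. If each sum has variance at most $m$, then
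$$\mathbb P(|W-\mathbb EW|\ge z)\le2\exp\Big(-\frac{z^2}{2m+4\mathbb EW+3z}\Big).\tag{A.9}$$

**Lemma 5.** *Let $\mu=0$ and assume (a.2). Fix $\delta>0$, $0\le x<s$, and $t>0$ with $t\neq1$ and $(s+x)H(t)\le2$. Let $U,V$ be fixed disjoint sets with $|U|=\lfloor xL/\rho\rfloor$ and $|V|\ge\delta N$.*

*For $D\subseteq V$, let $\mathcal E(D)$ be the set of pairs inside $U\cup D$ but not inside $U$, and let $Y(D)$ count the edges among them. Put $n=\lfloor(s-x)L/\rho\rfloor$, and let $m=\rho|\mathcal E(D)|$ for $|D|=n$. Then w.h.p.*
$$W:=\max_{D\subseteq V,\,|D|=n}\operatorname{sgn}(t-1)\{Y(D)-m\}\ge(|t-1|-o(1))\,m.$$

*Proof.* Note that $m\sim nL(s+x)/2$. For $J\subseteq V$, let $\mathbb Q_J$ be the law in which the pairs in $\mathcal E(J)$ have edge probability $t\rho$ and the others are unchanged. Let $\Lambda_J=d\mathbb Q_J/d\mathbb P$. Fix $\varepsilon\in(0,1)$, and for $|D|=n$ define
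$$\mathcal G_D=\big\{\,\big|Y(J)-t\rho|\mathcal E(J)|\big|\le\varepsilon m\ \text{ for all }J\subseteq D\,\big\}.$$
Bernstein's inequality gives $\mathbb Q_D(\mathcal G_D^c)\le2^{n+1}e^{-\Omega(\varepsilon^2m)}\to0$.

For $J\subseteq D$ we have $\rho|\mathcal E(J)|\le|J|L(s+x)/2$. On $\mathcal G_D$, therefore,
$$\begin{aligned}\log\Lambda_J&=Y(J)\log t+\{|\mathcal E(J)|-Y(J)\}\log\frac{1-t\rho}{1-\rho}\\&\le\rho|\mathcal E(J)|H(t)+(\varepsilon|\log t|+o(1))m\\&\le|J|L+(\varepsilon|\log t|+o(1))m.\end{aligned}$$

Let $Z$ be the average of $\Lambda_D\mathbf 1_{\mathcal G_D}$ over the $n$-subsets $D$ of $V$. Then $\mathbb EZ\to1$. We have $\mathcal E(D)\cap\mathcal E(D')=\mathcal E(D\cap D')$. Integrating out the pairs outside $\mathcal E(D)$ gives
$$\mathbb E[\Lambda_D\mathbf 1_{\mathcal G_D}\Lambda_{D'}]=\mathbb E[\Lambda_D\mathbf 1_{\mathcal G_D}\Lambda_{D\cap D'}]\le\lambda^{|D\cap D'|}e^{(\varepsilon|\log t|+o(1))m}.$$
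For uniformly random $D'$, the mean of $\lambda^{|D\cap D'|}$ is
$$\sum_{J\subseteq D}(\lambda-1)^{|J|}\,\mathbb P(J\subseteq D')\le(1+\lambda n/|V|)^n\le(1+sL/\delta)^n=e^{o(m)}.$$
By the Cauchy–Schwarz inequality,
$$\mathbb P\{W\ge(|t-1|-\varepsilon)m\}\ge\mathbb P(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge e^{-(\varepsilon|\log t|+o(1))m}.\tag{A.10}$$

For large $N$ there are at most $(eN/n)^n\le\lambda^n$ sets $D$, and $\mathbb Ee^{\pm(Y(D)-m)}\le e^m$. Hence $\mathbb EW\le nL+m=O(m)$. For fixed $\eta\in(0,1)$, (A.9) gives
$$\mathbb P(|W-\mathbb EW|\ge\eta m)\le2e^{-c'\eta^2m},$$
where $c'>0$ does not depend on $\eta$ or $\varepsilon$. Choose $\varepsilon<\eta$ with $\varepsilon|\log t|<c'\eta^2$. Comparison with (A.10) gives $\mathbb EW\ge(|t-1|-2\eta)m$ for large $N$. Thus $W\ge(|t-1|-3\eta)m$ w.h.p. ∎

**Proof of Theorem 2, part 1.** Let $E(C)$ be the number of edges inside $C$. For $C\subsetneq C'$ define
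$$x=\frac{\rho|C|}L,\qquad s=\frac{\rho|C'|}L,\qquad a=\frac{E(C)}{m_1},\qquad b=\frac{E(C')-E(C)}{m_2},$$
where $m_1=\rho\binom{|C|}2$ and $m_2=\rho\binom{|C'|}2-m_1$. Let $x_{\min}>0$ be fixed. Uniformly over $x\ge x_{\min}$,
$$m_1\sim x^2L^2/(2\rho),\qquad m_2\sim(s^2-x^2)L^2/(2\rho).$$
All degrees are $(1+o(1))\lambda$, so (A.1) becomes
$$\frac\Delta\ell=\frac{s-x}s\big\{(1+o(1))\,xa-(1+o(1))(s+x)b\big\}.\tag{A.11}$$

*Lower bound.* Take target values $(a,b)$ admissible in (2), and define $(x,s)$ by (A.7). Fix disjoint sets $V_1,V_2$ of size $\lceil\delta N\rceil$, with $\delta>0$ small.

Apply Lemma 5 with $U=\emptyset$, $V=V_1$ and parameters $(0,x,a)$. It gives $C\subset V_1$ of size $\lfloor xL/\rho\rfloor$ with $E(C)\ge(a-o(1))m_1$, chosen using only the edges inside $V_1$. Condition on these edges, and apply the lemma with $U=C$, $V=V_2$ and parameters $(x,s,b)$. It gives $C'$ of size $(1+o(1))sL/\rho$ with $E(C')-E(C)\le(b+o(1))m_2$. By (A.11), $\Delta\ge(R(x,s,a,b)-o(1))\ell$. Taking the supremum gives $h^*\ge(\kappa-o(1))\ell$.

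To verify remark b) in Section 2.3, take $\delta<\alpha/4$. Let $f=\mathbf 1_C+\mathbf 1_{C'}$ and $\pi_u\propto d_uf(u)$. Every node has at most $(2\delta+o(1))\lambda$ neighbors in $V_1\cup V_2$. Hence, entrywise,
$$0\le\sum_{j\ge1}(1-\alpha)^jP^jf\le(4\delta+o(1))/\alpha<1.$$
By (3), aPPR ranks $C$ first and $C'\setminus C$ next.

*Upper bound for small sets.* Take $x_{\min}=e^{-9}/2$. Suppose $x=\rho n/L\le x_{\min}$. The probability that some $n$-set contains at least $nL/4$ edges is at most
$$\Big\{\frac{e\lambda}{xL}(2ex)^{L/4}\Big\}^n\le\Big(\frac{2e^{10}}{L\lambda}\Big)^n.$$
The sum over $n\ge1$ tends to zero. So all such sets have $h(C)\le\psi(C)\le(1/2+o(1))\ell$.

*Upper bound for the remaining sets.* By Chernoff's bound and independence, a given pair $C\subseteq C'$ has specified values of $(a,b)$ with probability at most $\exp\{-m_1H(a)-m_2H(b)\}$. The second term is omitted when $C=C'$.

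For $n=|C'|\ge x_{\min}L/\rho$ and large $N$, the number of choices of the two sets and their edge counts is at most $(2eN/n)^nn^4\le\lambda^ne^{-n}$. A union bound shows that w.h.p.
$$m_1H(a)+m_2H(b)\le|C'|L$$
for all pairs with $x\ge x_{\min}$. Applied to $(C,C)$ and $(C,C')$, this gives both constraints in (A.6) with $2$ replaced by $2+o(1)$. Multiplying $(x,s)$ by $1-o(1)$ restores (A.6) and multiplies $R$ by the same factor. Lemma 4 yields $R\le\kappa+o(1)$.

It remains to control the errors in (A.11). We may assume $\Delta\ge0$. Since $\bar\Delta=-\nu(D)$, Lemma 3 forces $\nu(D)=O(\ell)$, that is, $s-x=O(1)$. The first constraint and $x\ge x_{\min}$ give $a=O(1)$. So the positive term in (A.11) is bounded, and $\Delta\ge0$ bounds the negative term. Hence $\Delta/\ell=R+o(1)\le\kappa+o(1)$. ∎

**Proof of parts 2 and 4.** The upper bound in part 2 follows from Theorem 1 and (A.3), with $\eta=1-3\mu$.

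For the lower bound, block 1 induces an Erdős–Rényi graph with degree scale $\lambda'=(1+\mu)\lambda/2$. Carry out the construction of part 1 inside it. Passing to the full graph preserves $E(C)$ and $E(C')$ and multiplies all volumes by $(1+o(1))\lambda/\lambda'$. By (A.1), the rise is at least
$$\frac{\lambda'}{\lambda}(\kappa-o(1))\frac{\log\lambda'}{\lambda'}=(\kappa-o(1))\ell.$$

Part 4 follows from (1), whose leading term is largest at $r=q=1$. ∎

**Proof of part 3.** Here $\gamma\le0$ for every set. With $y=\nu(D)$ and $s=\nu(C')$, Lemmas 1 and 3 give
$$\Delta\le c'\big(\sqrt{y\log(e/s)/\lambda}+\ell\big)-c''y^2/s.$$
Maximizing over $y$ gives $\Delta\lesssim s^{1/3}\{\log(e/s)/\lambda\}^{2/3}+\ell\lesssim\lambda^{-2/3}$.

For the lower bound, fix $D\subset\mathcal I_2$ with $y=\nu(D)\sim\varepsilon\lambda^{-1/3}$. The counts $A(\{u\},D)$, $u\in\mathcal I_1$, are independent binomials with mean $m=2\lambda y/3\to\infty$. Let $C$ consist of the $u\in\mathcal I_1$ whose count is at most $m-\sqrt m$. By the central limit theorem and Chebyshev's inequality, $x=\nu(C)$ converges in probability to $x_\infty=\mathbb P\{\mathcal N(0,1)\le-1\}/2$. By construction,
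$$F(C,D)\le\tfrac23xy-x\sqrt{2y/(3\lambda)}.$$

Lemma 3 gives $\psi(C)=\frac43x+O(\lambda^{-1/2})$. Since $D$ is fixed, Chebyshev's inequality gives $v(D)=y+o(\lambda^{-2/3})$ and $F(D,D)\le2y^2$ w.h.p. The terms in $xy$ cancel in (A.1), leaving
$$v(C')\,\Delta\ge\big(2x_\infty\sqrt{2\varepsilon/3}-2\varepsilon^2-o(1)\big)\lambda^{-2/3}.$$
The coefficient is positive for a small fixed $\varepsilon$, and $v(C')\le2$. ∎

### A.4 Proof of Theorem 3 and Corollary 2

Let $o$ be the seed, and let $\chi$ equal $1$ on block 1 and $-1$ on block 2. The norms $\|\cdot\|_1,\|\cdot\|_2$ and the inner product refer to the uniform probability measure on the nodes. Put $f_j=NP^j\mathbf 1_{\{o\}}$. By reversibility, every $f_j$ has degree-weighted mean
$$\bar f=Nd_o\Big/\sum_ud_u=1+o(1).$$

We use Theorem 5.2 of Lei and Rinaldo (2015). It states that for independent edges with probabilities at most $d/N$, where $d\gtrsim\log N$, one has $\|A-\mathbb EA\|_{\rm op}\lesssim\sqrt d$ w.h.p. Thus $\|A-\mathscr A\|_{\rm op}\lesssim\sqrt\lambda$. Consequently both $P$ and the symmetric matrix $(A_{uv}/\sqrt{d_ud_v})$ are within $o(1)$ in operator norm of
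$$\bar P=(\mathbf 1\mathbf 1^\top+\mu\chi\chi^\top)/N.$$

**Proof of Theorem 3.**

*Step 1: the $k$th step of the walk is a Poisson count.* Let $\Gamma_j$ be the set of nodes at distance $j$ from $o$. We claim that for $j\le k-1$,
$$|\Gamma_j\cap\{\chi=\pm1\}|=\lambda^j\{(1\pm\mu^j)/2+o(1)\}.$$
This holds for $j=0$. Suppose it holds for $j$, and condition on the breadth-first search up to $\Gamma_j$. The unreached nodes have independent numbers of neighbors in $\Gamma_j$. For a node $u$, this number is a sum of independent Bernoulli variables with total mean
$$\frac{\lambda^{j+1}}N\{1+\mu^{j+1}\chi(u)+o(1)\}.$$
If $j+1<k$, this mean tends to zero and is asymptotic to the probability that $u\in\Gamma_{j+1}$. Binomial concentration then proves the claim for $j+1$.

Let $\Gamma=\bigcup_{j<k}\Gamma_j$, which has $o(N)$ nodes. For $u\notin\Gamma$, let $X(u)$ be the number of neighbors of $u$ in $\Gamma_{k-1}$, and set $X=0$ on $\Gamma$. Apply the last display with $j=k-1$. Poisson approximation and Chebyshev's inequality show that, on each block, the empirical distribution and mean of $X$ converge to those of $\mathrm{Poisson}(c(1\pm\mu^k))$.

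There are at least $X(u)$ paths of length $k$ from $u$ to $o$. Hence
$$f_k\ge NX/d_{\max}^k=(1-o(1))X/c.$$
Both $f_k$ and $X/c$ have mean $1+o(1)$. It follows that
$$\|f_k-X/c\|_1=o(1),\qquad\langle f_k,\chi\rangle=\mu^k+o(1).\tag{A.12}$$

*Step 2: later steps depend only on the block.* Write $|\cdot|$ for the Euclidean norm. The entries of $\mathscr AA^j\mathbf 1_{\{o\}}$ are at most $2\rho\,d_{\max}^j$, so
$$|A^{j+1}\mathbf 1_{\{o\}}|\lesssim\lambda^{j+1}/\sqrt N+\sqrt\lambda\,|A^j\mathbf 1_{\{o\}}|.$$
Since $\lambda^k\asymp N$, induction gives $|A^j\mathbf 1_{\{o\}}|\lesssim\lambda^{j/2}$ for $j\le k$. As $f_k\le Nd_{\min}^{-k}A^k\mathbf 1_{\{o\}}$, we obtain $\|f_k\|_2=O(1)$.

For each fixed $j\ge1$, we may therefore replace $P^jf_k$ by $\bar P^jf_k$ with error $o(1)$. By (A.12),
$$\|f_{k+j}-\bar f-\mu^{k+j}\chi\|_2=o(1).$$

The matrix $P$ is self-adjoint for the degree-weighted probability measure, whose $L^2$ norm is within a factor $1+o(1)$ of $\|\cdot\|_2$. By Weyl's inequality, all its eigenvalues except the top one have modulus at most $(1+\mu)/2$. So $\|f_{k+j}-\bar f\|_2\lesssim\{(1+\mu)/2\}^j$ for all $j$. Combining the last two estimates,
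$$\sum_{j\ge1}\|f_{k+j}-\bar f-\mu^{k+j}\chi\|_2=o(1).\tag{A.13}$$

*Step 3: the ranking.* Let $\beta=1-\alpha$. Outside $\Gamma$ we have $f_j=0$ for $j<k$. By (3), aPPR orders these nodes by
$$T=cf_k+c\sum_{j\ge1}\beta^j(f_{k+j}-\bar f).$$
Put $\delta=2c\mu^{k+1}\beta/(1-\beta\mu)$. The hypotheses keep $\delta$ in a compact subinterval of $(0,1)$ for $\alpha\in(0,\alpha_0]$.

By (A.12) and (A.13), $|T-X-\delta\chi/2|$ is dominated by a function that does not depend on $\alpha$ and has $L^1$ norm $o(1)$. So, outside one set of $o(N)$ nodes, this error is below $\min(\delta,1-\delta)/3$ for every $\alpha$.

The remaining nodes are therefore ranked by decreasing $X$, with block 1 ahead of block 2 within each value of $X$. By Step 1, the block fractions of $C_n$ follow the staircase $z$, uniformly in $n$ and $\alpha$. Lemma 3 and the continuity of $\Psi$ give the limit $\Phi$.

*Step 4: the local minima.* Since $x_j\ge y_j$, the purity $q=x/(x+y)$ is at least $1/2$ along the staircase. By (A.4), the slope of $\Phi$ on a horizontal segment is $4\mu\{(1-q)^2-q_*^2\}<0$. On a vertical segment it is $4\mu(q^2-q_*^2)$, which strictly decreases along the segment.

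Thus a local minimum in $(0,1)$ occurs exactly at the start of a vertical segment with $q_j>q_*$, and both one-sided slopes are then nonzero. Finally, $y_{j+1}\le x_{j+1}\le2c\,x_j/(j+1)$. Hence $q_j\to1>q_*$, and all large $j$ give local minima. ∎

**Proof of Corollary 2.** For part 1, choose $c$ with $c(1-\mu^k)=-\log(2-1/q)$, and take $k$ large enough that $2c\mu^{k+1}<1-\mu$. Then $x_0=1$ and $y_1=1/q-1$, so $q_0=q$. Along the last segment the purity falls from $q$ to $1/2$ and passes through $q_*$. Formula (A.5) gives the stated rise.

For part 2, let $\varrho=1/q-1\in(0,1)$ and $c=\varrho m$, where $m$ is a large integer. Write $\zeta_j=\mathbb P\{\mathrm{Poisson}(c)\ge j\}$ and $J=\lfloor1.4c\rfloor$. As $m\to\infty$, Chebyshev's inequality gives $\zeta_J\to0$. Dominated convergence gives
$$\frac{\zeta_m}{\zeta_m-\zeta_{m+1}}=\sum_{i\ge0}\frac{c^i\,m!}{(m+i)!}\longrightarrow\frac1{1-\varrho}.$$
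Hence $\zeta_m/(\zeta_m+\zeta_{m+1})\to q$.

For $j<J$, comparing the Poisson masses at $j$ and $j+1$ gives
$$\frac{\zeta_{j+1}}{\zeta_j}\ge\frac c{c+j+1}\ge\frac5{12},\qquad\text{so}\qquad\frac{\zeta_j}{\zeta_j+\zeta_{j+1}}\le\frac{12}{17}<\frac1{\sqrt2}<q_*.$$

Fix a large $m$ and let $k\to\infty$, so that $x_j,y_j\to\zeta_j$ for each $j$. For large $k$, Theorem 3 applies, $x_J<\varepsilon$, and $q_j<q_*$ for all $j<J$. Also $q_m$ exceeds $q_*$ and is within $\varepsilon$ of $q$.

By Step 4, every local minimum in $(0,1)$ has index $j\ge J$, and hence recall at most $x_J<\varepsilon$. The corner with index $m$ is one of them. Finally, $\Phi$ strictly decreases after the corner $(x_J,y_J)$, which is reached before $t=\varepsilon$. ∎
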